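# When Does Distributed Kriging Recover the Full Data Posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Kriging (DISK) splits $n$ spatial observations into $k$ subsets of size $m$ and reports a Wasserstein barycenter of subset posteriors in place of the full data posterior. We determine when this replacement is valid for a Matérn field with smoothness $\nu$ and unknown covariance parameters, on a fixed domain of dimension $d\le3$. With a nugget and a random partition there are three different answers. DISK recovers the posterior of the surface, for a fixed range, if and only if $k=o(n^{2\nu/(2\nu+d)})$. It recovers that of the nugget if and only if $k=o(n^{2\nu/(4\nu+d)})$. It recovers that of the microergodic parameter for no $k\ge2$, and we give the limiting coverage of its credible intervals in closed form. The last failure occurs for every partition whose subsets each represent the whole domain, with or without a nugget. This disproves a conjecture of Guhaniyogi, Li, Savitsky and Srivastava. We also prove that contiguous blocks remove the failure.

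## 1. Introduction

The cubic cost of Gaussian process likelihoods has made divide-and-conquer methods attractive in geostatistics. The DISK method of Guhaniyogi et al. (2017) forms subsets that each cover the whole domain, raises each subset likelihood to a power, and averages the quantiles of the subset posteriors. The output is meant to replace the full data posterior, both for prediction and for inference on parameters.

The supporting theory bounds the $L_2$-risk of the surface when the covariance function is known. It does not say whether the output is close to the posterior it replaces. For the range parameter of a noiseless Matérn field, Guhaniyogi et al. (2017, Section 3.5) conjecture that the Wasserstein distance between the two posteriors is $o_p(m^{-1/2})$, as it is for independent data.

Our contributions are threefold. First, for random partitions we find necessary and sufficient conditions on $k$ for DISK to recover the full posterior of the surface, of the nugget and of the microergodic parameter. Second, we disprove the conjecture and identify the cause. Subsets that cover the same region see the same realization of the field at the same scales, so their errors stay correlated and do not average out. Third, we show that contiguous blocks recover the full posterior of both the nugget and the microergodic parameter.

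### 1.1 Existing theory for distributed and fixed-domain inference

Barycenters of subset posteriors approximate the full posterior for independent data (Li, Srivastava and Dunson, 2017; Srivastava, Li and Dunson, 2018) and for consecutive segments of a time series (Ou et al., 2021). These results rely on independent or weakly dependent subsets.

For Gaussian process regression, Guhaniyogi et al. (2023) extend the DISK risk bounds to an unknown nugget. Szabó and van Zanten (2019) and Hadji, Hesselink and Szabó (2022) obtain rates and coverage for fixed hyperparameters, and Liu, Shang and Cheng (2018) bound the number of machines in kernel ridge regression. Szabó and van Zanten also show that distributed marginal likelihood tuning can fail to adapt, while Szabó, Hadji and van der Vaart (2023) prove adaptation under spatial splitting. Our comparison of partitions is similar in spirit. Those papers study the estimation of a fixed function, whereas we study the distance to the full posterior for a random field.

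Without partitioning, only the microergodic combination of variance and range can be estimated consistently when $d\le3$ (Zhang, 2004). Likelihood and posterior theory is developed by Kaufman and Shaby (2013), Tang, Zhang and Banerjee (2021), Li (2022), Li, Sun and Zhu (2024) and, in wide generality, Castruccio (2026). Asymptotic normality of the full posterior is therefore known. We need in addition an approximation that is uniform in the power of the likelihood, and the joint behavior of many dependent subsets. To our knowledge neither has been obtained before.

Section 2 gives the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Bayesian inference in Matérn spatial models

On $\mathcal D=[0,1]^d$, let
$$y(s)=w(s)+\epsilon(s),\qquad w\sim\mathrm{GP}(0,\theta K_\phi),$$
where the errors are independent $N(0,\tau^2)$ variables, independent of $w$, and
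$$K_\phi(s)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-\phi^2u-|s|^2/(4u)}\,du=\int_{\mathbb R^d}e^{\mathrm i\omega^Ts}f_\phi(\omega)\,d\omega. \tag{1}$$
Here $f_\phi(\omega)=c_{\nu,d}(\phi^2+|\omega|^2)^{-\nu-d/2}$. This is the Matérn model with range parameter $\phi$, variance $\sigma^2$ and microergodic parameter $\theta=\sigma^2\phi^{2\nu}$. The following assumptions hold throughout, and limits are taken as $n\to\infty$.

**A.1 (Model)** The dimension is $d\le3$, the smoothness $\nu>0$ is known, and the data are generated at $(\theta_0,\phi_0,\tau_0^2)$. In the *nugget case*, $\tau_0^2>0$ is unknown and we set $\gamma=d/(2\nu+d)$. In the *noiseless case*, $\tau^2=0$ is known and we set $\gamma=1$.

**A.2 (Design)** The $n$ locations are independent and uniform on $\mathcal D$. They are divided into $k\ge2$ disjoint subsets $S_j$ of sizes $m_j$. The locations and the partition are independent of $w$ and the errors. For some fixed $\varepsilon>0$, $m=n/k\ge n^\varepsilon$.

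**A.3 (Prior)** One of three specifications is used: (a) both $\theta$ and $\phi$ are free; (b) $\phi$ is fixed at any value, true or not; (c) $\sigma^2$ is fixed at its true value. The free parameters have a positive $C^2$ prior density on a compact box in the positive orthant, with their true values in its interior.

## 3. Distributed Kriging with unknown covariance parameters

### 3.1 The three steps

The first step chooses the partition. A *random partition* assigns $m$ locations to each subset regardless of position. A *block partition* divides $\mathcal D$ into $k$ congruent cubes and lets $S_j$ contain the locations in the $j$th cube.

In the second step, the subset posterior $\Pi_j$ is proportional to the prior times the marginal likelihood of subset $j$ raised to the power $n/m_j$. Given the parameters, $w(x)$ is drawn from the kriging distribution based on subset $j$, with $\tau^2$ replaced by $\tau^2m_j/n$.

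In the third step, the DISK posterior $\overline\Pi^\psi$ of a scalar $\psi$ is the Wasserstein barycenter of the marginals $\Pi_j^\psi$. Its quantile function is the average of theirs. Recall that $W_2$ is the $L_2$ distance between quantile functions.

Let $\Pi_F^\psi$ be the full data posterior. We call DISK **exact for $\psi$** if
$$W_2(\overline\Pi^\psi,\Pi_F^\psi)\big/\operatorname{sd}(\Pi_F^\psi)\to0\quad\text{in probability}.$$
Credible intervals are equal-tailed with nominal level $2\Phi(z)-1$, where $z>0$ is fixed and $\Phi$ is the standard normal distribution function.

### 3.2 Random partitions: exactness and the choice of $k$

**Theorem 1.** *Consider the nugget case with a random partition.*

*(i) Under A.3(b), for every $x\in\mathcal D$, DISK is exact for $w(x)$ if and only if $k=o(n^{2\nu/(2\nu+d)})$.*

*(ii) DISK is exact for $\tau^2$ if and only if $k=o(n^{2\nu/(4\nu+d)})$.*

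*(iii) DISK is never exact for $\theta$. Its credible interval covers $\theta_0$ with probability*
$$2\Phi\left(\frac z{\sqrt{1+(k-1)\rho}}\right)-1+o(1),\qquad\rho=\frac{(2-\gamma)(3-\gamma)}6 .$$

The constant $\rho$ is the limiting correlation between two subset estimates of $\theta$. It always exceeds $1/3$ and does not depend on the variance, range or nugget. For the exponential covariance in the plane, which Guhaniyogi et al. use in their experiments, $\rho=14/27$. A nominal 95% interval then has the following limiting coverage.

| $k$ | 2 | 10 | 20 | 50 | 300 |
|---|---|---|---|---|---|
| Coverage | 0.89 | 0.59 | 0.45 | 0.30 | 0.12 |

In part (i), each subset estimates $\theta$ and $\tau^2$ on its own. DISK nevertheless reproduces the center, spread and shape of the full posterior of $w(x)$, up to a threshold with no logarithmic gap.

### 3.3 Representative partitions and inference for the range

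The failure in Theorem 1(iii) is not specific to random allocation. Put $h=m^{-\gamma/d}$, the finest scale that a well-spread subset can resolve. A partition with $m_j=m$ is **representative** if for every $\delta>0$ there is an $L$ such that, with probability tending to one, every $j$ satisfies
$$\operatorname{vol}\{x\in\mathcal D:\ \#(S_j\cap B(x,Lh))<mh^d/L\}\le\delta, \tag{2}$$
where $B(x,r)$ is the ball of radius $r$ about $x$.

**Theorem 2.** *For a representative partition, with or without a nugget,*
$$m^{\gamma/2}\,W_2(\overline\Pi^\theta,\Pi_F^\theta)$$
*is bounded away from zero and infinity in probability. For some $c>0$, the DISK interval covers $\theta_0$ with probability at most $2\Phi(z/\sqrt{1+ck})-1+o(1)$.*

The full posterior has standard deviation of order $n^{-\gamma/2}$, so the error of DISK is of order $k^{\gamma/2}$ such standard deviations. This is the order of the error made by discarding all subsets but one.

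Let $v_j(x)$ be the kriging variance in the second step, evaluated at the true parameters. The purpose of the power $k$ is to give $v_j$ the full data order, which is $n^{\gamma-1}$ in the nugget case. Every partition that achieves this purpose falls under Theorem 2.

**Proposition 1.** *Random partitions are representative. In the nugget case, so is any partition with $m_j=m$ such that, for some $C$, $\max_j\int_{\mathcal D}v_j(x)\,dx\le Cn^{\gamma-1}$ with probability tending to one.*

The conjecture of Guhaniyogi et al. is that $m^{1/2}W_2(\overline\Pi^\phi,\Pi_F^\phi)\to0$ in probability in the noiseless case with $\sigma^2$ known.

**Corollary 1.** *In the noiseless case under A.3(c), with a random partition, $m^{1/2}W_2(\overline\Pi^\phi,\Pi_F^\phi)$ is bounded away from zero and infinity in probability. The conjecture is therefore false for every $\nu>0$, every $d\le3$ and every sequence $k$ allowed by A.2.*

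### 3.4 Block partitions

**Theorem 3.** *For a block partition with $k=o(n^{\gamma/2})$, DISK is exact for $\theta$. It is also exact for $\tau^2$ in the nugget case, and for $\phi$ under A.3(c). In the noiseless case under A.3(b), the condition on $k$ is necessary for exactness for $\theta$.*

In the setting of the conjecture, blocks with $k=o(n^{1/2})$ give $n^{1/2}W_2(\overline\Pi^\phi,\Pi_F^\phi)\to0$ in probability, which is stronger than the conjectured rate.

## 4. Discussion

The surface and the microergodic parameter call for different partitions. Since DISK works one marginal at a time, it can be run twice on the same data: with blocks for $(\theta,\tau^2)$ and with a random partition for $w$. For a fixed range, Theorems 1 and 3 show that all these marginals are then exact, with polynomially many subsets in each run.

Several questions remain open. Theorem 1(i) fixes the range, although the results on $\theta$ and $\tau^2$ allow a prior on it. The block condition is shown to be necessary only without a nugget. We have also not treated regression terms, unknown smoothness or low-rank subset models.

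# Supplementary Material

## S1. Technical lemmas

Constants $c,C>0$ do not depend on $n$, $k$ or $j$. We condition on the locations except when their randomness is used explicitly. The subscript $F$ refers to the full data. A quantity is *negligible* if it is $O(n^{-P})$ for every $P$.

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\theta_0K_{\phi_0}$ on $\mathbb R^d$, with representers $\kappa_s$. Its norm is equivalent to the Sobolev norm of order $\nu+d/2$. For a finite set $S$, let $K$ be the matrix of $K_{\phi_0}$ on $S$, and define
$$\Sigma=\theta_0K+\tau_0^2I,\qquad g=\Sigma^{-1/2}y,\qquad\Psi f=\Sigma^{-1/2}f(S)\quad(f\in\mathbb H),$$
$$R=\Psi\Psi^*=\theta_0\Sigma^{-1/2}K\Sigma^{-1/2},\qquad\mathcal R=\Psi^*\Psi,\qquad N=\operatorname{tr}R^2 .$$
The vector $g$ is standard normal, and disjoint subsets satisfy $\operatorname{cov}(g_j,g_{j'})=\Psi_j\Psi_{j'}^*$. With a nugget, $\mathcal R=T_S(T_S+\tau_0^2)^{-1}$, where $T_S=\sum_{s\in S}\kappa_s\otimes\kappa_s$. Without one, $\mathcal R$ is the projection onto the span of these $\kappa_s$.

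Let $K^+$ be the covariance matrix on $S$ with spectral density $f_{\phi_0}(\omega)/(1+|\omega|^2)$. The quantity $\zeta=\operatorname{tr}(\Sigma^{-1}K^+)$ will control the effect of the range.

**Lemma S1.** *If $S$ lies in a cube of side $H\le1$ and $\Lambda=(\#S/H^d)^\gamma$, then*
$$\operatorname{tr}R\le C\{\log(2/H)+H^d\Lambda\},\qquad\zeta\le C(1+H^d\Lambda^{1/3}).$$

*Proof.* Let $e_\omega=(e^{\mathrm i\omega^Ts})_{s\in S}$ and $q(\omega)=f_{\phi_0}(\omega)\,e_\omega^*\Sigma^{-1}e_\omega$. Then $\operatorname{tr}R=\theta_0\int q$ and $\zeta=\int q/(1+|\omega|^2)$.

The number $e_\omega^*\Sigma^{-1}e_\omega$ is at most the squared $\mathbb H$-norm of any interpolant of $e_\omega$. Take $e^{\mathrm i\omega^Ts}$ times a smooth cutoff at scale $r=\max\{H,(1+|\omega|)^{-1}\}$. Since $1/r\le1+|\omega|$, its squared norm is at most $Cr^d(1+|\omega|)^{2\nu+d}$. Hence $q\le Cr^d$.

With a nugget we also have $q\le C\,\#S\,f_{\phi_0}$, and integrating the smaller bound proves the first claim. Without a nugget, $\operatorname{tr}R=\#S$. For the second claim, split the integral at $|\omega|=\Lambda^{1/3}$. Since $d\le3$, this gives $\zeta\le C+CH^d\Lambda^{1/3}+C\Lambda^{-2/3}\operatorname{tr}R$. Now use the first claim and $\Lambda\ge H^{-d\gamma}$. ∎

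Fix an integer $p>\nu+d/2$. A *contrast* is a signed measure that annihilates polynomials of degree less than $p$; these are the generalized increments of Matheron (1973). We write $\|\mu\|$ for total variation. The two forms of (1) give, for all $\phi>0$ and $|\beta|>2\nu$,
$$|\partial^\beta K_\phi(s)|\le C_\beta|s|^{2\nu-|\beta|},\qquad K_\phi(Hs)=H^{2\nu}K_{H\phi}(s),\qquad K_{H\phi}\succeq K_\phi\ \ (H\le1). \tag{3}$$

**Lemma S2.** *Divide $\mathcal D$ into cubes $Q$ of side $r$, and let $\mu_Q$ be a contrast on $Q$. Then*
$$\operatorname{var}\Big(\sum_Q\int w\,d\mu_Q\Big)\le Cr^{2\nu}\sum_Q\|\mu_Q\|^2.$$

*Proof.* Since $|\hat\mu_Q(\omega)|\le C\|\mu_Q\|\min(1,|r\omega|^p)$, each term has variance at most $Cr^{2\nu}\|\mu_Q\|^2$. This also handles adjacent cubes. A product of two contrasts annihilates polynomials in $s-s'$ of degree less than $2p$. For cubes at distance $lr$ with $l\ge1$, Taylor's theorem and (3) therefore bound the covariance by $Cr^{2\nu}l^{2\nu-2p}\|\mu_Q\|\|\mu_{Q'}\|$. These bounds are summable over the lattice because $2p-2\nu>d$. ∎

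In the nugget case put $T=\int_{\mathcal D}\kappa_s\otimes\kappa_s\,ds$, $\mathcal R(u)=uT(uT+\tau_0^2)^{-1}$ and
$$v(x;u)=\langle\kappa_x,\{I-\mathcal R(u)\}\kappa_x\rangle=\min_{b\in L_2(\mathcal D)}\Big[\operatorname{var}\Big\{w(x)-\int bw\Big\}+\frac{\tau_0^2}u\int b^2\Big]. \tag{4}$$

**Lemma S3.** *Let $u\to\infty$. There is a $c_0>0$ such that, for every integer $q\ge1$,*
$$\operatorname{tr}\mathcal R(u)^q\sim c_0u^\gamma\,\Gamma(q-\gamma)/\Gamma(q),\qquad\sup_xv(x;u)\le Cu^{\gamma-1}.$$
*Define $\hat T$ and $\hat{\mathcal R}(u)$ by replacing the integral in $T$ with an average over $m'\ge\max(u,cn^\varepsilon)$ independent uniform points. Outside an event of negligible probability, $u\hat T+\tau_0^2$ lies between $\{1\pm o(1)\}(uT+\tau_0^2)$, and*
$$\operatorname{tr}\hat{\mathcal R}(u)\sim\operatorname{tr}\mathcal R(u),\qquad\|\hat{\mathcal R}(u)-\mathcal R(u)\|_{\rm HS}^2=o(u^\gamma).$$

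*Proof.* By Widom (1963), the eigenvalues of the Matérn integral operator on $\mathcal D$ satisfy $\lambda_l\sim c\,l^{-1/\gamma}$. The trace formula follows from dominated convergence and
$$\int_0^\infty(1+x^{1/\gamma})^{-q}dx=\Gamma(1+\gamma)\Gamma(q-\gamma)/\Gamma(q).$$
In (4), take $b$ to be the polynomial reproducing kernel at $x$ on a cube of side $r\asymp u^{-\gamma/d}$. Lemma S2 gives $v(x;u)\le Cr^{2\nu}+C/(ur^d)\le Cu^{\gamma-1}$.

Consequently $z_s=(T+\tau_0^2/u)^{-1/2}\kappa_s$ satisfies $\|z_s\|^2\le Cu^\gamma$ and $E(z_s\otimes z_s)\preceq I$. We use the following inequality of Oliveira (2010). For $m'$ independent copies of a Hilbert space vector with $\|z\|^2\le B$ and $E(z\otimes z)\preceq I$, the average of $z\otimes z$ differs from its mean by more than $\delta\in(0,1)$ in operator norm with probability at most $Cm'^2\exp(-cm'\delta^2/B)$.

Taking $\delta=1/\log n$ gives the operator bounds and $\|\hat{\mathcal R}-\mathcal R\|=o(1)$. It also gives $\operatorname{tr}\hat{\mathcal R}\sim m'^{-1}\sum_s\|z_s\|^2$, which is asymptotic to $\operatorname{tr}\mathcal R$ by Hoeffding's inequality. Finally, $\|\hat{\mathcal R}-\mathcal R\|^2_{\rm HS}\le\|\hat{\mathcal R}-\mathcal R\|\operatorname{tr}(\hat{\mathcal R}+\mathcal R)$. ∎

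**Lemma S4.** *If $S$ and $S'$ lie in cubes of side at most $H\le1$ that are at least $\delta H$ apart, with $0<\delta\le1$, then $\operatorname{tr}(\mathcal R_S\mathcal R_{S'})\le C_\delta$.*

*Proof.* Each $\mathcal R$ is dominated by its noiseless version, so assume that both are projections. Rescale space by $1/H$, which replaces the kernel by a multiple of $K_{H\phi_0}$. The contrasts on $S$ and on $S'$ form subspaces of bounded codimension. If $(\mu_l)$ and $(\mu'_{l'})$ are bases of these subspaces, orthonormal for $K_{H\phi_0}$, the trace is at most
$$C+\sum_{l,l'}\Big\{\iint K_{H\phi_0}(s-s')\,d\mu_l(s)\,d\mu'_{l'}(s')\Big\}^2 .$$
Subtract from the integrand its Taylor polynomial of degree $2p-1$ at the difference of the two centers. Then multiply by smooth cutoffs in $s$ and $s'$ that equal one on the cubes and vanish at distance $\delta/4$ from them. The integrals do not change.

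By (3), the resulting function has derivatives of every order bounded in terms of $\delta$, and its support has bounded volume. Its norm in the tensor square of the kernel space of $K_{H\phi_0}$ is thus at most $C_\delta$, since $K_{H\phi_0}\succeq K_{\phi_0}$. Bessel's inequality completes the proof. ∎

## S2. Normal approximation of the subset posterior distributions

In the next lemma, $S$ is any set of $m\le n$ locations, and $\Pi$ is the posterior with the likelihood raised to a power $\alpha\in[1,n]$. Put
$$t_1=\theta/\theta_0-1,\quad t_2=\tau^2/\tau_0^2-1,\quad R^{(1)}=R,\quad R^{(2)}=I-R,\quad M_1=N,\quad M_2=m.$$
The second coordinate is omitted in the noiseless case. The score and information for $t$ at zero, with $\phi=\phi_0$, are
$$\xi_i=\tfrac12(g^TR^{(i)}g-\operatorname{tr}R^{(i)}),\qquad J_{ii'}=\tfrac12\operatorname{tr}(R^{(i)}R^{(i')}).$$
Set $Z=J^{-1}\xi$ and $s_i^2=(J^{-1})_{ii}/\alpha$.

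**Lemma S5.** *Suppose that $N\ge n^c$, $\operatorname{tr}R\le CN$, $\zeta\le CN^{1/3}$ and, in the nugget case, $N=o(m)$. There is a random variable $\Delta$ with $E\Delta\le C(1+\zeta+\alpha^{-1}\log^2n)$ such that*
$$W_2\{\Pi^{t_i},\mathcal N(Z_i,s_i^2)\}\le\Delta/M_i,\qquad(E_\Pi|t|^4)^{1/2}\le\Delta/N .$$
*If $\phi$ is fixed at $\phi_0$, then also $\alpha E\{\operatorname{var}_\Pi(t_i)\}\le C/N$.*

*Proof.* We have $J_{ii}\sim M_i/2$ and $0\le J_{12}\le CN$. Hence
$$t^TJt\asymp\|t\|^2:=Nt_1^2+mt_2^2,\qquad(J^{-1})_{ii}\sim2/M_i,\qquad(J^{-1})_{12}=O(1/m). \tag{5}$$

*Step 1: uniform bounds.* Let $\ell$ be the log likelihood and $V$ the model covariance of $g$. Let $\ell^0$ and $V^0=I+\sum_it_iR^{(i)}$ be their versions with $\phi=\phi_0$. Both matrices have eigenvalues in $[c,C]$, and their derivatives have bounded operator norms.

The difference $f_\phi-f_{\phi_0}$ and all its derivatives in $\phi$ are bounded by $Cf_{\phi_0}/(1+|\omega|^2)$. Thus $V-V^0$ and its derivatives lie between $\pm C\Sigma^{-1/2}K^+\Sigma^{-1/2}$, and have trace norm at most $C\zeta$. The same trace norm bound follows for $V^{-1}-(V^0)^{-1}$ and its derivatives, and the derivatives of $\log\det V-\log\det V^0$ are $O(\zeta)$.

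For a derivative $\partial^\beta$ in $t$, put $M_\beta=N$ if it involves $t_1$, and $M_\beta=m$ otherwise. Let $U$ be one plus the sum of the suprema, over the parameter box, of the absolute values of
$$\frac{\partial_i(\ell-\ell^0)}{1+\zeta}\qquad\text{and}\qquad\frac{\partial^\beta(\ell^0-E\ell^0)}{M_\beta^{1/2}},\quad1\le|\beta|\le2 .$$
Each of these, and each of its parameter derivatives, is a quadratic polynomial in $g$ with bounded $L_2$ norm. Gaussian hypercontractivity and Sobolev embedding give $EU^P\le C_P$ for every $P$.

Direct calculation gives $E\ell^0(0)-E\ell^0(t)\asymp t^TJt$, and $|\partial^\beta E\ell^0|\le CM_\beta$ for $|\beta|=3$. Under A.3(a) we now condition on $\phi$; every bound below is uniform in it. Since $(1+\zeta)|t|\le C\|t\|$,
$$-C\|t\|^2-CU\|t\|\le\ell(t)-\ell(0)\le-c\|t\|^2+CU\|t\|. \tag{6}$$

*Step 2: localization.* Work on the event $U\le N^{1/8}$, whose complement has negligible probability. Put $A=C_1(U+\alpha^{-1/2}\log n)$ with $C_1$ large. By (6), the prior integral of $e^{\alpha\{\ell(t)-\ell(0)\}}$ is at most $Ce^{-c\log^2n}$ over $\|t\|>A$, and at least $cn^{-5}$ over $\|t\|\le n^{-2}$. The posterior mass of $\|t\|>A$ is therefore negligible.

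On $\|t\|\le CA$, Taylor's theorem gives, in each coordinate,
$$\nabla\ell(t)=\xi-Jt+O(\Delta_0),\qquad\Delta_0=U(1+\zeta)+A^2 . \tag{7}$$
Indeed, the random part of the Hessian contributes at most $CU\|t\|$, and the third derivatives of $E\ell^0$ contribute at most $C\|t\|^2$.

*Step 3: one coordinate.* Fix $i$, let $i'$ be the other index, and let $e_1,e_2$ be the coordinate vectors. The vector $e=J^{-1}e_i/(J^{-1})_{ii}$ is bounded by (5) and is $J$-orthogonal to $e_{i'}$. Write $t=xe+x'e_{i'}$, so that $x=t_i$. Restrict the posterior to
$$|x|\le C_2AM_i^{-1/2},\qquad|x'|\le C_2AM_{i'}^{-1/2}.$$
For large $C_2$, this set contains $\{\|t\|\le A\}$ and lies in $\{\|t\|\le CA\}$. By (7), the conditional log density of $x$ given $x'$ has derivative
$$-(x-Z_i)/s_i^2+O(\alpha\Delta_0).$$
By monotone likelihood ratios, the conditional law lies stochastically between the restrictions of $\mathcal N(Z_i\pm C\Delta_0/M_i,\,s_i^2)$ to the same interval.

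Now $|Z_i|\le CUM_i^{-1/2}$ and $\Delta_0=o(AN^{1/2})$. Both means are thus at least $cs_i\log n$ inside the interval, and the restriction has a negligible effect. The conditional law is within $C\Delta_0/M_i$ of $\mathcal N(Z_i,s_i^2)$ in $W_2$. Convexity of $W_2^2$ preserves this bound when we mix over $x'$ and $\phi$. Taking $\Delta=C\Delta_0+CnU\,\mathbf 1\{U>N^{1/8}\}$ proves the first claim, and Step 2 gives the second.

*Step 4: the variance.* If $\phi=\phi_0$, then on $\|t\|\le A$ the Hessian of $\ell$ has entries $-J_{ii'}+O\{A(M_iM_{i'}/N)^{1/2}\}$ for all $i,i'$. The negative Hessian of the log posterior density is therefore at least $c\alpha NI$ on this convex set. The inequality of Brascamp and Lieb (1976) bounds the variances under such a density by $1/(c\alpha N)$. The excluded mass and the excluded event contribute negligible amounts. ∎

We now combine the subsets. The full data satisfy the hypotheses of Lemma S5 with $N_F\asymp n^\gamma$, by Lemmas S1 and S3. In particular $\operatorname{sd}(\Pi_F^{t_i})/s_{iF}\to1$ in probability.

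Suppose that the subsets satisfy the hypotheses uniformly. Let bars denote averages over $j$, and let $\mathcal E_i$ be the largest value of $E\Delta/M_i$ among the subsets and the full data. Averaging quantile functions gives
$$W_2\{\overline\Pi^{t_i},\mathcal N(\bar Z_i,\bar s_i^{\,2})\}=O_p(\mathcal E_i), \tag{8}$$
$$W_2(\overline\Pi^{t_i},\Pi_F^{t_i})=\{(\bar Z_i-Z_{iF})^2+(\bar s_i-s_{iF})^2\}^{1/2}+O_p(\mathcal E_i). \tag{9}$$
A subset score is the conditional expectation of the full score. Hence $\operatorname{cov}(\xi_j,\xi_F)=J_j$, and
$$\operatorname{var}(\bar Z_i-Z_{iF})=\operatorname{var}\bar Z_i-s_{iF}^2 . \tag{10}$$

Write $Z_i=g^TB_ig-\operatorname{tr}B_i$ and $\mathcal B_i=\Psi^*B_i\Psi$. By (5), $\|B_i\|\le C/M_i$ and
$$\mathcal B_1=\frac{1+o(1)}N\mathcal R^2+O(m^{-1})(\mathcal R-\mathcal R^2),\qquad\mathcal B_2=\frac{1+o(1)}m\Big(\mathcal R-\frac{\operatorname{tr}R}N\mathcal R^2\Big). \tag{11}$$
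The second term of $\mathcal B_1$ has Hilbert–Schmidt norm $o(N^{-1/2})$. For $j\ne j'$,
$$\operatorname{cov}(Z_{ij},Z_{ij'})=2\operatorname{tr}(\mathcal B_{ij}\mathcal B_{ij'}),\qquad|\operatorname{cov}(Z_{ij},Z_{ij'})|\le\frac{C\operatorname{tr}(\mathcal R_j\mathcal R_{j'})}{M_{ij}M_{ij'}}. \tag{12}$$

Finally, $\bar Z_i$ and $\bar Z_i-Z_{iF}$ are centered quadratic forms in $g_F$ with operator norm $O(\max_jM_{ij}^{-1})$. By Lyapunov's theorem, each is asymptotically normal whenever its standard deviation is of larger order than this norm.

## S3. Proofs of the results in Section 3

### S3.1 Proof of Theorem 2 and Corollary 1

We first show that, uniformly over $j\ne j'$,
$$\operatorname{tr}(\mathcal R_j^2\mathcal R_{j'}^2)\ge cm^\gamma . \tag{13}$$
Fix distinct interior points $\mathbf x=(x_0,\dots,x_P)$ of the unit cube such that $x_1,\dots,x_P$ are unisolvent for polynomials of degree less than $p$. Every nearby tuple $\mathbf x'$ supports a unique contrast $\mu_{\mathbf x'}$ with unit mass at $x_0'$, and its weights depend continuously on $\mathbf x'$.

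Place two such contrasts in a cube of side $r$ and apply them to $r^{-\nu}w$. Their covariance is
$$\theta_0c_{\nu,d}\int\hat\mu_{\mathbf x'}(\omega)\overline{\hat\mu_{\mathbf x''}(\omega)}\,(r^2\phi_0^2+|\omega|^2)^{-\nu-d/2}\,d\omega .$$
This is continuous in $(\mathbf x',\mathbf x'',r)$ by dominated convergence, and it is positive at $(\mathbf x,\mathbf x,0)$. It is therefore at least $c$ when $r$ is small and the points lie in disjoint balls of a small fixed radius $\delta_0$ about the $x_l$.

Apply (2) with $\delta$ equal to one quarter of the volume of a ball of radius $\delta_0/2$. Divide $\mathcal D$ into cubes of side $r\asymp h$ with $\delta_0r/2\ge Lh$. For each $j$, at most a quarter of the cubes have one of their rescaled balls of radius $\delta_0r/2$ entirely inside the exceptional set in (2). So in at least half of the cubes, all $P+1$ balls of radius $\delta_0r$ contain at least $q=\lceil mh^d/L\rceil$ points of each of $S_j$ and $S_{j'}$.

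In each such cube $Q$, form $q$ disjoint tuples from $S_j$. Let $X_Q$ be the average of their contrasts applied to $r^{-\nu}y$, and define $X'_Q$ from $S_{j'}$ in the same way. Then $\operatorname{cov}(X_Q,X'_Q)\ge c$. The noise in $X_Q$ has variance at most $C\tau_0^2r^{-2\nu}/q\le C$. With Lemma S2, this shows that the vectors $X$ and $X'$ have covariance matrices of bounded norm.

Thus $X=Og_j$ and $X'=O'g_{j'}$ with $\|O\|,\|O'\|\le C$. The Schatten 4-norm of a matrix dominates the $\ell_4$ norm of its diagonal, so
$$cm^\gamma\le\|O\Psi_j\Psi_{j'}^*O'^T\|_4^4\le C\operatorname{tr}\{(\mathcal R_j\mathcal R_{j'})^2\}\le C\operatorname{tr}(\mathcal R_j^2\mathcal R_{j'}^2).$$
This proves (13).

By (13) and Lemma S1, $cm^\gamma\le N_j\le\operatorname{tr}R_j\le Cm^\gamma$ and $\zeta_j\le Cm^{\gamma/3}$. Lemma S5 therefore applies, with
$$\mathcal E_1=O(m^{-2\gamma/3}),\qquad\mathcal E_2=O(m^{\gamma/3-1}),\qquad\bar s_1^{\,2}\asymp m^{-\gamma}/k. \tag{14}$$
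By (11)–(13), $\operatorname{cov}(Z_{1j},Z_{1j'})\ge cm^{-\gamma}$. Also $k^{-2}\sum_j\operatorname{var}Z_{1j}=k^{-1}\sum_js_{1j}^2\ge\bar s_1^{\,2}$. Hence, for some $c_1>0$,
$$\bar s_1^{\,2}+c_1m^{-\gamma}\le\operatorname{var}\bar Z_1\le Cm^{-\gamma}. \tag{15}$$

The upper bound on $W_2$ follows from (9) and (10). For the lower bound, (10) and (15) leave two possibilities. In the first, $s_{1F}^2-\bar s_1^{\,2}\ge c_1m^{-\gamma}/2$, so that $|\bar s_1-s_{1F}|\ge cm^{-\gamma/2}$. In the second, $\bar Z_1-Z_{1F}$ has variance at least $c_1m^{-\gamma}/2$ and is asymptotically normal. In either case (9) gives the claim.

By (8), (14) and monotonicity of quantile functions, the DISK interval for $t_1$ has endpoints $\bar Z_1\pm z\bar s_1+o_p(m^{-\gamma/2})$. Since $\bar Z_1$ is asymptotically normal, the coverage is
$$2\Phi\{z\bar s_1/\operatorname{sd}(\bar Z_1)\}-1+o(1). \tag{16}$$
Now (14) and (15) complete the proof of Theorem 2.

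Under A.3(c), $\phi=\phi_0(1+t_1)^{1/(2\nu)}$ is increasing in $t_1$ and equals $\phi_0+\phi_0t_1/(2\nu)+O(t_1^2)$. Apply this expansion to each quantile function and use the fourth moment bound in Lemma S5. This gives
$$W_2(\overline\Pi^\phi,\Pi_F^\phi)=\frac{\phi_0}{2\nu}W_2(\overline\Pi^{t_1},\Pi_F^{t_1})+O_p(\mathcal E_1). \tag{17}$$
Corollary 1 follows from Theorem 2 and Proposition 1. ∎

### S3.2 Proof of Proposition 1

For a random partition and large $L$, the Chernoff bound shows that the volume in (2) has mean at most $\exp(-cL^dm^{1-\gamma})$. With a nugget, Markov's inequality and a union bound over $j$ suffice. Without a nugget, choose $L$ so that the mean is below $\delta/2$. Moving one point changes the volume by at most $CL^d/m$, so McDiarmid's inequality and a union bound apply.

For the second assertion we use the dual formula
$$\frac1{v_j(x)}=\min_{f(x)=1}\Big\{\|f\|_{\mathbb H}^2+\frac k{\tau_0^2}\sum_{s\in S_j}f(s)^2\Big\}. \tag{18}$$
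Taking a smooth bump of radius $r\le1$ gives
$$1/v_j(x)\le Cr^{-2\nu}+Ck\,\#(S_j\cap B(x,r)). \tag{19}$$
By Markov's inequality, $v_j(x)\le C_\delta n^{\gamma-1}$ outside a set of volume $2^{-d-1}\delta$. Call the remaining points good. With $r=L'n^{-\gamma/d}$ and $L'$ large, (19) shows that $\#(S_j\cap B(x,r))\ge c_\delta mr^d$ at every good point.

By Fubini's theorem and Markov's inequality, at least half of $B(x,h)\cap\mathcal D$ is good, except for $x$ in a set of volume $\delta$. Integrating the last bound over these good points gives $\#(S_j\cap B(x,h+r))\ge c'_\delta mh^d$. Since $r\le L'h$, this proves (2). ∎

### S3.3 Proof of Theorem 1(ii) and (iii)

Put $N=\operatorname{tr}\mathcal R(m)^2\asymp m^\gamma$. Lemma S3 shows that, uniformly in $j$, $\|\mathcal R_j-\mathcal R(m)\|_{\rm HS}^2=o(N)$ and $\operatorname{tr}R_j\sim\operatorname{tr}\mathcal R(m)$. It also gives
$$\frac{\operatorname{tr}\mathcal R(m)}N\to\frac1{1-\gamma},\qquad\frac{\operatorname{tr}\mathcal R(m)^3}N\to\frac{2-\gamma}2,\qquad\frac{\operatorname{tr}\mathcal R(m)^4}N\to\rho .$$
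Substituting in (11) and (12), we find for $j\ne j'$ that
$$\operatorname{cov}(Z_{1j},Z_{1j'})\sim2\rho/N,\qquad\operatorname{cov}(Z_{2j},Z_{2j'})\sim2\rho'N/m^2,$$
where
$$\rho'=1-\frac{2-\gamma}{1-\gamma}+\frac\rho{(1-\gamma)^2}=\frac{\gamma(1+\gamma)}{6(1-\gamma)^2}>0 .$$
Therefore $\operatorname{var}\bar Z_1\sim\{1+(k-1)\rho\}\bar s_1^{\,2}$. Part (iii) follows from (16) and Theorem 2.

For the nugget, $\bar s_2^{\,2}\sim s_{2F}^2\sim2/n$. By (10),
$$\operatorname{var}(\bar Z_2-Z_{2F})/s_{2F}^2=\{\rho'+o(1)\}(k-1)N/m+o(1).$$
By (14), $\mathcal E_2/s_{2F}=o\{(kN/m)^{1/2}\}$. If $kN/m\to0$, then (9) gives exactness.

If $kN/m\ge c$ along a subsequence, then $\bar Z_2-Z_{2F}$ has standard deviation of order $N^{1/2}/m\ge cs_{2F}$. It is asymptotically normal and dominates $\mathcal E_2$, so exactness fails. Finally, $kN/m\to0$ is equivalent to $k=o(n^{(1-\gamma)/(2-\gamma)})$, and $(1-\gamma)/(2-\gamma)=2\nu/(4\nu+d)$. ∎

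### S3.4 Proof of Theorem 1(i)

For $d\le3$, the laws of $w$ on $\mathcal D$ with the same $\theta$ and different $\phi$ are mutually absolutely continuous (Zhang, 2004). Convergence in probability is the same under such laws, so we may assume that the range is fixed at $\phi_0$.

Let $\hat w_j$ and $v_j$ be the second-step kriging mean and variance at $x$, evaluated at the true parameters. Let $\bar w$, $\bar v$ and $\bar\sigma$ be the averages of $\hat w_j$, $v_j$ and $v_j^{1/2}$. Writing $w_j=w(S_j)$, we have
$$v_j=\min_a\big[\operatorname{var}\{w(x)-a^Tw_j\}+\tau_0^2|a|^2/k\big], \tag{20}$$
and $\hat w_j=a^Ty_j$ at the minimizer. In particular $|a|^2\le Ckv_j$.

*Step 1: the effect of estimating the parameters.* Work in an eigenbasis of $K_j$, with eigenvalues $\lambda_l$ and coordinates $a_l,y_l,w_l$. The kriging mean depends on the parameters only through $\eta=\tau^2/\theta$, and
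$$\hat w_j(\eta)-\hat w_j=\sum_la_l\frac{\eta_0-\eta}{k\lambda_l+\eta}\,y_l . \tag{21}$$
Let $D_j$ be the mean of (21) under $\Pi_j$. The likelihood depends only on the $y_l^2$. Hence the $l$th summand $D_{jl}$ of $D_j$ is odd in $y_l$ and even in every other coordinate, and the summands are orthogonal. The variable $E_{\Pi_j}|\eta-\eta_0|$ is bounded and, by Lemma S5, tends to zero in $L_4$ uniformly in $j$. Thus
$$ED_{jl}^2\le o(1)\,a_l^2\,\frac{\theta_0\lambda_l+\tau_0^2}{(1+k\lambda_l)^2},\qquad ED_j^2=o(kv_j).$$

The pairs $(y_l,w_l)$ are independent, with squared correlations $\theta_0\lambda_l/(\theta_0\lambda_l+\tau_0^2)$. Conditioning on $w$ multiplies each product of Hermite polynomials by the corresponding powers of these correlations. It therefore preserves the parities, and it shrinks the $L_2$ norm of $D_{jl}$ at least by the $l$th correlation. Consequently
$$E\{E(D_j\mid w)^2\}\le o(1)\sum_l\frac{a_l^2\lambda_l}{(1+k\lambda_l)^2}=o(v_j).$$
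The $D_j$ are independent given $w$, so $E\bar D^2=o(\bar v)$.

By (21) and Sobolev embedding, $E\sup_\eta|\partial_\eta\hat w_j(\eta)|^2\le Ckv_j$. The last claim of Lemma S5 then gives $E\operatorname{sd}_{\Pi_j}\{\hat w_j(\eta)\}=o(v_j^{1/2})$. By (20), the kriging variance at parameter $t$ is $v_j\{1+O(|t|)\}$. Thus $\Pi_j^{w(x)}$ is at expected $W_2$ distance $o(v_j^{1/2})$ from $\mathcal N(\hat w_j+D_j,v_j)$.

Averaging, and applying the same argument with $k=1$ to the full data, we obtain
$$W_2\{\overline\Pi^{w(x)},\mathcal N(\bar w+\bar D,\bar\sigma^2)\}=o_p(\bar\sigma),\qquad W_2\{\Pi_F^{w(x)},\mathcal N(\hat w_F,v_F)\}=o_p(v_F^{1/2}). \tag{22}$$

*Step 2: two convexity bounds.* By (20) and independence of the errors, $E\{\bar w-w(x)\}^2\le\bar v$. Orthogonality of the full kriging error gives
$$E(\bar w-\hat w_F)^2\le\bar v-v_F. \tag{23}$$
By (18), the average of $v_F/v_j$ is at most one. Apply the inequality $X^{-1/2}\ge\frac32-\frac X2+\frac58\mathbf 1\{X\le\frac14\}$ to $X=v_F/v_j$ and average. This gives
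$$1+\frac5{8k}\#\{j:v_j\ge4v_F\}\le\frac{\bar\sigma}{v_F^{1/2}}\le\Big(\frac{\bar v}{v_F}\Big)^{1/2}. \tag{24}$$
Write $v=v(x;n)$. Then $v\ge c/n$ by (4), while Lemma S3 gives $v\le Cn^{\gamma-1}$ and $v_F/v\to1$ in probability.

*Step 3: necessity.* Suppose that $k\ge cn^{1-\gamma}$ along a subsequence, so that $m\le Cn^\gamma$. For any fixed $L$, the ball $B(x,Ln^{-\gamma/d})$ misses $S_j$ with probability bounded away from zero, independently over $j$. For large $L$, (19) shows that $v_j\ge4v_F$ for all these $j$, with probability tending to one. By (22) and (24), the ratio of the two posterior standard deviations then exceeds $1+c$ with probability tending to one. Hence DISK is not exact.

*Step 4: sufficiency.* Suppose that $m/n^\gamma\to\infty$. We show that
$$Ev_j\le\{1+o(1)\}v, \tag{25}$$
where the expectation is now over the locations. Since $\bar v\ge v_F$, this implies $\bar v/v_F\to1$ in probability. Exactness then follows from (22)–(24).

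To prove (25), we discretize the minimizer $b$ in (4) by local polynomial reproduction (Wendland, 2005). The cubes adapt to gaps in the design, in the spirit of Krieg and Sonnleitner (2024). Note that $\int b^2\le Cnv$.

Choose a dyadic $r_0$ with $mr_0^d\to\infty$ and $nr_0^{2\nu+d}\to0$. Put $r_l=2^lr_0$ and fix $\delta\in(0,1/2)$. For a dyadic cube $Q$, let the vector $e_Q$ list an $L_2(Q)$-orthonormal basis of the polynomials of degree less than $p$, and put
$$G_Q=m^{-1}\sum_{s\in S_j\cap Q}e_Q(s)e_Q(s)^T.$$
Call $Q$ regular if $\|G_Q-I\|\le\delta$. By Bernstein's inequality, this fails with probability at most $C\exp\{-c\delta^2m\operatorname{vol}(Q)\}$. The event that $\mathcal D$ is not regular makes a negligible contribution to $Ev_j$, so assume that $\mathcal D$ is regular.

Let $\mathcal D_l$ be the set of points whose smallest regular cube of side at least $r_0$ has side $r_l$, and put $A_l=\int_{\mathcal D_l}b^2$. For $l\ge1$,
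$$EA_l\le Cnv\exp(-c\delta^2mr_{l-1}^d). \tag{26}$$
For each regular $Q$ of side $r_l$, put $b_Q=b\mathbf 1_{\mathcal D_l\cap Q}$, and give each $s\in S_j\cap Q$ the weight
$$a_Q(s)=m^{-1}e_Q(s)^TG_Q^{-1}\int e_Qb_Q .$$
Then $m|a_Q|^2\le(1-\delta)^{-1}\int b_Q^2$. The measure $\sum_sa_Q(s)\delta_s-b_Q(s)\,ds$ is a contrast. Its squared total variation is at most $Cr_l^d\int b_Q^2$, because a regular cube contains at most $2mr_l^d$ points.

Insert $a=\sum_Qa_Q$ in (20). Lemma S2 at each level and the triangle inequality give
$$v_j^{1/2}\le\Big(\frac v{1-\delta}\Big)^{1/2}+C\sum_{l\ge0}(r_l^{2\nu+d}A_l)^{1/2}+C\sum_{l\ge1}(A_l/n)^{1/2}.$$
By (26) and the choice of $r_0$, both sums have $L_2$ norm $o(v^{1/2})$. Since $\delta$ is arbitrary, (25) follows. ∎

### S3.5 Proof of Theorem 3

Put $H=k^{-1/d}$. With probability tending to one, $m_j\sim m$ uniformly in $j$. We claim that
$$N_j\ge\{1-o(1)\}N_F/k. \tag{27}$$
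Without a nugget this holds because $N_j=m_j$. With a nugget, rescale block $j$ to the unit cube. By (3), its covariance matrix dominates that of $H^{2\nu}\theta_0K_{\phi_0}$ at $m_j$ uniform points. Hence $N_j\ge\operatorname{tr}\hat{\mathcal R}(u)^2$ with $u=m_jH^{2\nu}\sim nk^{-1/\gamma}$, and Lemma S3 gives (27).

Lemma S1 gives $\operatorname{tr}R_j\le Cn^\gamma/k$ and $\zeta_j\le C(1+n^{\gamma/3}/k)$. Thus Lemma S5 applies, and
$$\mathcal E_i\le C(k+n^{\gamma/3})/M_{iF}=o(s_{iF}),\qquad\max_js_{ij}\le\{1+o(1)\}s_{iF}. \tag{28}$$

Next we show that
$$\sum_{j\ne j'}\operatorname{tr}(\mathcal R_j\mathcal R_{j'})=o(n^\gamma). \tag{29}$$
Pairs of blocks that do not touch contribute $O(k^2)=o(n^\gamma)$, by Lemma S4. For a touching pair, split $S_j$ into the set $S^\partial$ of points within $\delta H$ of the block boundary and the remainder $S^\circ$. With probability tending to one, $\#S^\partial\le4d\delta m$ for every $j$.

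The formulas for $\mathcal R$ in Section S1 show that $\mathcal R_j\succeq\mathcal R_{S^\circ}$ and $\operatorname{tr}\mathcal R_j\le\operatorname{tr}\mathcal R_{S^\circ}+\operatorname{tr}\mathcal R_{S^\partial}$. Lemmas S4 and S1 therefore give
$$\operatorname{tr}(\mathcal R_j\mathcal R_{j'})\le\operatorname{tr}(\mathcal R_{S^\circ}\mathcal R_{j'})+\operatorname{tr}\mathcal R_{S^\partial}\le C_\delta+C\log k+C\delta^\gamma n^\gamma/k .$$
There are at most $3^dk$ touching pairs. Letting $n\to\infty$ and then $\delta\to0$ proves (29).

By (10), (12), (28) and (29),
$$s_{iF}^2\le\operatorname{var}\bar Z_i\le\frac1k\sum_js_{ij}^2+o(s_{iF}^2)\le\{1+o(1)\}s_{iF}^2 .$$
Hence $\operatorname{var}(\bar Z_i-Z_{iF})=o(s_{iF}^2)$. The same chain and the second bound in (28) give $\bar s_i\sim s_{iF}$. Exactness for $\theta$ and $\tau^2$ follows from (9), and for $\phi$ from (17).

For necessity in the noiseless case, take the fixed range to be $\phi_0$, as in Section S3.4. The $j$th subset posterior is proportional to
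$$\pi(\theta)\exp\big[-\tfrac n2\{\log\theta+\theta_0(1+Z_{1j})/\theta\}\big],$$
where $\pi$ is the prior density. Since $\max_j|Z_{1j}|=o_p(1)$, Laplace's method shows that its mean is $\theta_0(1+Z_{1j})+O_p(1/n)$, uniformly in $j$. The same holds for the full data.

Any two observations have correlation at least $c$, so $\operatorname{tr}(\mathcal R_j\mathcal R_{j'})\ge c^2$. Also $k^{-2}\sum_j2/m_j\ge2/n$. Equations (10) and (12) now give $\operatorname{var}(\bar Z_1-Z_{1F})\ge c/m^2$.

If $k\ge c\sqrt n$ along a subsequence, hypercontractivity and the Paley–Zygmund inequality show that the two posterior means differ by at least $cn^{-1/2}$ with probability bounded away from zero. Hence DISK is not exact. ∎
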